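# Fractional is Global: What Derivative Features at One Point Know About a Periodic Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-augmented neural operators pass fractional derivatives of the input to a backbone that mixes information across space. Fractional derivatives are already nonlocal, so we ask how much they achieve if the backbone does no mixing at all. We treat Weyl derivatives of mean-zero inputs in $H^s(\mathbb T)$, $s>1/2$, with distinct orders $\beta_j\in[0,s-\frac12)$. As $A=\sum_j(s-\frac12-\beta_j)\to\infty$, the features at one point resolve the whole input up to frequency $N=\sqrt{eA}/\pi$, and the constant is sharp. We also find the local resolution at each fixed distance from that point. A pointwise network of unrestricted size then has worst-case error $(1+o(1))N^{-(s-r)}$ over 1-Lipschitz operators from the unit ball of $H^s$, with the $H^r$ metric, to $C(\mathbb T)$, for $0\le r<s$. In this many-feature regime lower orders are better, even without noise. Finally, for orders in $[0,m]$, $0<m<s-\frac12$, and features known to accuracy $\eta\to0$, we determine the best attainable resolution. It grows like $\sqrt{\log(1/\eta)}$, with a constant given by an arithmetic-geometric mean.

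## 1 Introduction

A neural operator has to move information across space, and architectures differ mainly in how they do so. The $\partial$-NO of Mehouachi and Jabari [1] leaves this machinery intact and enlarges its input to

$$\big(x,\ u(x),\ D^{\beta_1}u(x),\ \dots,\ D^{\beta_k}u(x)\big),$$

with learnable orders. Non-integer orders enter that work as a way to make the order continuous. They have a second effect: a non-integer derivative at $x$ depends on $u$ everywhere. Some information has therefore crossed the domain before the backbone starts.

**How much of the input is visible from its derivative features at a single point?**

We answer this for Weyl derivatives of mean-zero $H^s$ functions on the circle, with distinct orders in $[0,s-\frac12)$. We begin by locating the boundary between visible and invisible oscillations (§3). As $A=\sum_j(s-\frac12-\beta_j)\to\infty$, the resolved frequency at distance $d\in(0,2\pi)$ to the left of the point is asymptotically

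$$\boxed{N(d)=\frac{\sqrt{2A}}{d\sqrt{\log(2\pi/d)}},\qquad N:=\min_dN(d)=\frac{\sqrt{eA}}{\pi}.}\tag{1}$$

We then turn (1) into asymptotically exact errors for pointwise networks, both for the class of Lipschitz operators and for the advection equation (§4). Last, we let the features be inexact and find the resolution beyond which additional orders are useless (§5).

Three lines of earlier work are close to ours.

- *Minimal universal architectures.* Lanthaler, Li and Stuart [2] show that a spatial average, taken after a nonlinear lifting, suffices for universality. Their theorem gives no rate.
- *Fractional Taylor formulas.* Osler [3] and Braun [4] reconstruct analytic functions from derivatives of unbounded order. Our inputs have finite smoothness and our orders are bounded.
- *Dirichlet series and Müntz systems.* The map $\beta\mapsto D^\beta u(0)$ is built from two Dirichlet series. Hedenmalm, Lindqvist and Seip [5] and Seip [6] proved that the Blaschke condition characterizes the bounded sequences on which a nonzero Dirichlet series with square-summable coefficients can vanish. This is the closest result we know, and our qualitative Corollary 4.4 is essentially their criterion. For powers $x^\lambda$ on an interval, Newman's Müntz–Jackson theorem [7] gives rates up to constant factors.

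To our knowledge, the resolution law (1), the resulting rates and constants, and the finite-precision law are new. The proof borrows the idea of a saturated region from the theory of discrete orthogonal polynomials [8, 9]. Our nodes $\log(in)$ lie on two parallel lines, and the corresponding potential turns out to be elementary.

## 2 Background

### 2.1 Fractional Derivative Features

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and fix $s>\frac12$ and $0\le r<s$. Let $H^s$ be the space of real mean-zero functions $u=\sum_{n\ne0}\hat u(n)e^{inx}$ with finite norm $\|u\|_s^2=\sum|n|^{2s}|\hat u(n)|^2$. Write $\mathcal K$ for its closed unit ball. The Weyl derivative is

$$D^\beta u(x)=\sum_{n\neq0}(in)^\beta\hat u(n)e^{inx},\qquad (in)^\beta=|n|^\beta e^{i\pi\beta\operatorname{sgn}(n)/2}.$$

Its point values are bounded functionals on $H^s$ exactly when $\beta<s-\frac12$.

**Definition 2.1 (Features and Blind Space).** For distinct $\beta_1,\dots,\beta_k\in[0,s-\frac12)$, put

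$$\Phi[u](x)=\big(D^{\beta_j}u(x)\big)_{j\le k},\qquad a_j=s-\tfrac12-\beta_j,\qquad A=\sum_ja_j.$$

The *blind space* is $\mathcal Z=\{u\in H^s:\Phi[u](0)=0\}$, and $\Pi$ is the orthogonal projection of $H^s$ onto it.

The raw value $u(x)$ is the feature of order $0$. Unless stated otherwise, limits are taken as $A\to\infty$ and are uniform in the number and position of the orders. Constants $c,C>0$ depend only on $s$ and on parameters declared fixed.

### 2.2 Removing the Backbone

A *pointwise $\partial$-NO* is a map $u\mapsto\psi(x,\Phi[u](x))$, where $\psi$ is a ReLU network of any size on $[0,2\pi]\times\mathbb R^k$. Such networks approximate continuous functions uniformly on compact sets [10]. The error of this model therefore measures only the information in the features.

### 2.3 A Concrete Example: Advection

The equation $\partial_tu+\partial_xu=0$ has solution $u(x-d)$ at time $d$. Integer derivatives at $x$ do not detect a bump supported near $x-d$. The shift is, for this reason, a standard example of what pointwise networks cannot learn [2]. Theorem 4.3 shows that fractional features remove this obstruction and gives the asymptotic error.

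## 3 Visibility: What One Point Can See

Which oscillations escape the features? We test them with wave packets. For $d\in(0,2\pi)$ and a real $\chi\in C_c(0,\infty)$, define

$$\hat v(n)=|n|^{-s-1/2}\chi(|n|/N)\,e^{ind}.\tag{2}$$

This packet is centered at $-d$, and $\|v\|_s^2\to2\int\chi(\nu)^2\,d\nu/\nu$. Let $v^>$ be its part with frequencies $|n|>N(d)$.

**Theorem 3.1 (Resolution Law).**

**(i) Global resolution.** Fix $\varepsilon\in(0,1)$. For large $A$, every $u\in\mathcal Z$ satisfies

$$|\hat u(n)|\le e^{-cN}\|u\|_s\qquad\text{for }|n|\le(1-\varepsilon)N.$$

**(ii) Local resolution.** Fix $d$ and $\chi$. Then $\|\Pi v-v^>\|_s\to0$.

Appendices A–C contain the proof. A linear combination of features is a Fourier multiplier, and its symbol is an exponential sum sampled at the points $\log(in)$. Below frequency $N$, such sums can interpolate at the individual nodes. Above $N$, they can follow only certain rates of oscillation. The missing rates are the distances $d$ with $N(d)<|n|$.

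**Remark 3.2 (The First Blind Spot).** The function $N(d)$ decreases on $(0,\kappa)$ and increases on $(\kappa,2\pi)$, where

$$\kappa=2\pi/\sqrt e .$$

Resolution is thus worst about $61\%$ of a period to the left of the observation point. This location depends on neither the orders nor the smoothness.

## 4 Approximation Theory: What the Features Are Worth

### 4.1 Reduction to the Blind Space

Let $\mathrm{Lip}_r$ be the class of operators $\mathcal G:\mathcal K\to C(\mathbb T)$ with $\|\mathcal G[u]-\mathcal G[v]\|_\infty\le\|u-v\|_r$. For feature accuracy $\eta\ge0$, define

$$\mathcal E_r(\boldsymbol\beta,\eta)=\sup_{\mathcal G\in\mathrm{Lip}_r}\ \inf_\psi\ \sup_{\substack{u\in\mathcal K,\ x\in[0,2\pi]\\ |y-\Phi[u](x)|_\infty\le\eta}}\big|\mathcal G[u](x)-\psi(x,y)\big|.$$

Put $\mathcal R_r=\sup\{\|u\|_r:u\in\mathcal Z\cap\mathcal K\}$. The features are linearly independent, so $\Phi[u](0)=y$ has a minimum-norm solution $Sy$. The next statement is the standard optimal-recovery argument [11].

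**Proposition 4.1.** If $u_0\in\mathcal K$ and $|\Phi[u_0](0)|_\infty\le\eta$, then

$$\|u_0\|_r\le\mathcal E_r(\boldsymbol\beta,\eta)\le\mathcal R_r+\eta\|S\|_{\ell^\infty\to H^s}.$$

In particular, $\mathcal E_r(\boldsymbol\beta,0)=\mathcal R_r$.

*Proof.* For $u_0\neq0$ take $\mathcal G[u](x)=\langle u(\cdot+x),u_0\rangle_r/\|u_0\|_r$. At $x=0$, the inputs $\pm u_0$ are both compatible with $y=0$ and have outputs $\pm\|u_0\|_r$. This gives the lower bound.

For the upper bound, let $u_{x,y}$ be the $H^s$-nearest point of $\mathcal K$ to $(Sy)(\cdot-x)$. The function $(x,y)\mapsto\mathcal G[u_{x,y}](x)$ is continuous, so networks approximate it on the relevant compact set. For exact data, $u-u_{x,y}$ is a translate of an element of $\mathcal Z\cap\mathcal K$. A data error of size $\eta$ moves $u_{x,y}$ by at most $\eta\|S\|$ in $H^s$. ∎

### 4.2 Main Approximation Results

**Theorem 4.2 (Lipschitz Operators).**

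$$\boxed{\mathcal E_r(\boldsymbol\beta,0)=(1+o(1))\left(\frac{\pi^2}{eA}\right)^{(s-r)/2}.}$$

*Proof.* For $u\in\mathcal Z\cap\mathcal K$, Theorem 3.1(i) gives $\|u\|_r\le e^{-cN}+((1-\varepsilon)N)^{r-s}$.

Conversely, take (2) with $d=\kappa$ and $\chi\ne0$ supported in $(1,1+\varepsilon)$. Then $v=v^>$, so $\|\Pi v-v\|_s\to0$. Keeping only the frequencies $|n|\le(1+\varepsilon)N$ gives

$$\|\Pi v\|_r\ge(1-o(1))\,((1+\varepsilon)N)^{r-s}\,\|\Pi v\|_s.$$

Let $\varepsilon\to0$ and apply Proposition 4.1. ∎

Supplying all Fourier coefficients with $|n|\le N$ gives the same asymptotic error. For orders in a fixed compact subinterval of $[0,s-\frac12)$, $k$ features are therefore worth on the order of $\sqrt k$ Fourier modes.

**Theorem 4.3 (Advection).** For fixed $d\in(0,2\pi)$,

$$\inf_\psi\sup_{u\in\mathcal K,\,x}\big|u(x-d)-\psi(x,\Phi[u](x))\big|=(1+o(1))\sqrt{\frac2{2s-1}}\left(\frac{d^2\log(2\pi/d)}{2A}\right)^{(2s-1)/4}.$$

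A linear $\psi$ attains the infimum.

*Proof.* We have $u(-d)=\langle u,v_d\rangle_s$, where $\hat v_d(n)=|n|^{-2s}e^{ind}$. The readout $(Sy)(-d)$ has error $\|\Pi v_d\|_s$. Testing on the two unit vectors parallel to $\Pi v_d$ shows that no readout does better.

Now $N^{s-1/2}v_d$ has the form (2) with $\chi(\nu)=\nu^{1/2-s}$. Multiply $\chi$ by a cutoff in $C_c(0,\infty)$ that has values in $[0,1]$ and equals $1$ on $[\frac12,K]$. The low-frequency remainder has exponentially small projection by Theorem 3.1(i). The high-frequency remainder has norm $O(K^{1/2-s})$. Theorem 3.1(ii), followed by $K\to\infty$, gives

$$N^{2s-1}\|\Pi v_d\|_s^2\to2\int_{N(d)/N}^\infty\nu^{-2s}\,d\nu.\qquad∎$$

**Corollary 4.4 (Universality).** Fix an infinite sequence of distinct orders in $[0,s-\frac12)$. Pointwise $\partial$-NOs using finitely many of them approximate every continuous operator $H^s\to C(\mathbb T)$, uniformly on compact sets, if and only if $\sum_ja_j=\infty$.

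*Proof.* If the sum diverges, then $\mathcal R_0\to0$. Hence $x$ and the features separate the pairs $(x,u)$, and the Stone–Weierstrass theorem applies.

If the sum converges, prepend finitely many new orders to make it large. Theorem 4.2 then gives $\mathcal R_0>c$ for every initial segment of the sequence. The sets $\{u\in\mathcal Z\cap\mathcal K:\|u\|_0\ge c\}$ are nested, nonempty and compact in $L^2$. A common element $u_0$ defines, as in Proposition 4.1, an operator that cannot be approximated on $\{\pm u_0\}$. ∎

**Remark 4.5 (Mixed Derivatives).** Theorem 4.2 also holds on $\mathbb T^D$, for fixed $D$, in the following setting. Inputs have zero mean in each variable, the norms use $\prod|n_i|$ in place of $|n|$, and all $k^D$ mixed derivatives are supplied. For the upper bound, take tensor products of the approximate coefficient functionals given by Theorem 3.1(i). For the lower bound, use $u_0(x_1)\prod_{i\ge2}\sqrt2\cos x_i$ with $u_0\in\mathcal Z$.

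### 4.3 The Optimal Orders

Restrict the orders to $[0,m]$, where $0<m<s-\frac12$, and let $\bar\beta$ be their mean. Then $A=k(s-\frac12-\bar\beta)$. As $k\to\infty$, Theorems 4.2 and 4.3 have three consequences.

1. **Only the mean matters.** To leading order, spreading exact features apart gains nothing.
2. **Lower is better.** The error is within a factor $1+o(1)$ of the best possible with $k$ features if and only if $\bar\beta\to0$.
3. **The physical order has a price.** To reach the same error, orders clustered at $m$ need $(2s-1)/(2s-1-2m)$ times as many features.

In [1], the preference for $\beta<m$ comes from noise and finite samples. Our mechanism needs neither, and it operates even for the first-order equation of §2.3. The two results concern different regimes: [1] optimizes one order in front of a nonlocal backbone.

## 5 The Precision Twist: Why the Backbone Still Matters

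Nearby orders give nearly equal features, so the optimal readout relies on cancellation. We now measure how much survives a small error in each feature. Let $\operatorname{AGM}$ denote the arithmetic-geometric mean.

**Theorem 5.1 (Precision Ceiling).** Fix $0<m<s-\frac12$. As $\eta\to0$, the infimum of $\mathcal E_r(\boldsymbol\beta,\eta)$ over all finite sets of orders in $[0,m]$ is $(1+o(1))N_\eta^{-(s-r)}$, where

$$\boxed{N_\eta^2=\frac e{\pi^3}\operatorname{AGM}(m,\,2s-1-m)\,\log\frac1\eta.}$$

It is attained asymptotically by $O(\log(1/\eta))$ explicit orders.

The proof is in Appendix D. These orders fill $[0,m]$ and crowd toward both ends, so spacing becomes useful once the features are inexact. Doubling the resolution takes four times as many digits. As an indication of scale only, the leading term for $s=3$, $m=2$, $\eta=10^{-16}$ is $N_\eta\approx2.8$.

## 6 Conclusion

On the circle, Weyl features at one point carry global information. With exact features its amount is governed asymptotically by the single number $A$. With inexact features of order at most $m$ it is capped by $N_\eta$. The cap grows so slowly that spatial mixing remains necessary for high resolution in practice.

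**Limitations.** We count features and do not bound network size or training cost. Our formulas are asymptotic and do not describe models with only two or three orders. They also do not cover the truncated Grünwald–Letnikov stencil implemented in [1], which sees finitely many grid values.

## Appendix A. From Features to Exponential Sums

Throughout the appendices $A$ is large and all spaces are complexified. Put

$$z_n=\log(in)=\log|n|+\tfrac{i\pi}2\operatorname{sgn}n .$$

Let $\mathcal H$ be the Hilbert space of sequences with $\|g\|^2=\sum_{n\ne0}|g_n|^2/|n|$. We identify a function $f$ with the sequence $(f(z_n))$. Let $\mathcal M\subset\mathcal H$ consist of the sums $P(z)=\sum_j\alpha_je^{-a_jz}$.

For $u\in H^s$ set $b_n=(in)^{s-1/2}\hat u(n)$. Then $\sum|n||b_n|^2=\|u\|_s^2$, and

$$F(p):=\sum_nb_ne^{-pz_n}=D^{s-1/2-p}u(0)$$

is analytic for $\Re p>0$. Call $b$ *blind* if $\sum|n||b_n|^2\le1$ and $F(a_j)=0$ for all $j$. By duality,

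$$\operatorname{dist}(g,\mathcal M)=\sup_{b\text{ blind}}\Big|\sum b_ng_n\Big|.\tag{3}$$

Define

$$B(p)=\prod_j\frac{p-a_j}{p+a_j},\qquad h(z)=2\sqrt{2A}\,\Re\sqrt{-z}=2\sqrt{A(|z|-\Re z)}.$$

Since the $a_j$ are bounded, $\log B(p)=-2A/p+O(A/|p|^3)$ for large $|p|$. Hence

$$|B(p)|\asymp e^{-2A\Re(1/p)}\qquad(|p|\ge A^{1/3}).\tag{4}$$

Let $\Gamma_R$ be the positively oriented boundary of the half-disc $\{|p|<R,\ \Re p>0\}$.

**Lemma A.1 (Sampling).** Let $z_*=z_{\lceil4A\rceil}$. If $P\in\mathcal M$ and $Q(t)=P(z_*+t)$, then $\|Q\|_{L^2(0,\infty)}\le2\|P\|$.

*Proof.* We first recall the Markov inequality $\|Q'\|_2^2\le2A^2\|Q\|_2^2$ (cf. [12]). Orthonormalize the functions $e^{-a_jt}$ to obtain $q_j$. In this basis differentiation is a triangular matrix $T$ with diagonal entries $-a_j$. Integration by parts gives $(T+T^*)_{ij}=-q_i(0)q_j(0)$. Thus $q_j(0)^2=2a_j$, and

$$\|T\|_{HS}^2=\sum_j a_j^2+4\sum_{i<j}a_ia_j\le2A^2.$$

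On $I_n=[\log n,\log(n+1)]$, any smooth $f$ satisfies

$$\int_{I_n}|f|^2\le\frac2n|f(\log n)|^2+\frac2{n^2}\int_{I_n}|f'|^2.$$

Apply this to $f(t)=P(t+i\pi/2)$ and sum over $n\ge\lceil4A\rceil$. The result is $\|Q\|_2^2\le2\|P\|^2+\frac14\|Q\|_2^2$. ∎

The transform $\tilde Q(p)=\int_0^\infty Q(t)e^{pt}dt$ continues to the rational function $\sum_j\alpha_je^{-a_jz_*}/(a_j-p)$. The product $B\tilde Q$ has no poles in $\Re p\ge0$, and $|B|=1$ on the imaginary axis. Plancherel's theorem and Cauchy's formula therefore give

$$|B(p)\tilde Q(p)|\le2\|P\|/\sqrt{2\Re p}\qquad(\Re p>0).\tag{5}$$

**Lemma A.2 (Growth).** If $P\in\mathcal M$ and $1\le|z|\le A^{1/3}$, then $|P(z_*+z)|\le CA^{1/4}e^{h(z)}\|P\|$.

*Proof.* Take $R=\sqrt{2A/|z|}\ge A^{1/3}$. By residues,

$$Q(z)=-\frac1{2\pi i}\int_{\Gamma_R}\tilde Q(p)e^{-pz}\,dp.$$

Note that $R\,\big||z|-z\big|=h(z)$. On the diameter, $\Re(-pz)\le R|\Im z|\le h(z)$, and we apply Cauchy–Schwarz and Plancherel. On the arc, $\Re(2A/p-pz)=\Re\big(p(|z|-z)\big)\le h(z)$, and we apply (4) and (5). Each part contributes at most $C\sqrt R\,e^{h(z)}\|P\|$. ∎

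**Lemma A.3 (Blind Sequences).** If $b$ is blind, $\Re p>0$ and $|p|\le A^{1/3}$, then

$$|F(p)|\le A^{C(1+|p|)}|B(p)|/\sqrt{\Re p}.$$

*Proof.* Write $F=e^{-i\pi p/2}F_++e^{i\pi p/2}F_-$, where $F_\pm(p)=\sum_{n\ge1}b_{\pm n}n^{-p}$. The Montgomery–Vaughan mean value theorem [13] states that $\int_{-T}^T|\sum x_nn^{-it}|^2dt\le C\sum(T+n)|x_n|^2$. Cauchy–Schwarz and this theorem give, for $\sigma>0$,

$$|F_\pm(\sigma+it)|^2\le1+\frac1{2\sigma},\qquad\int_{-T}^T|F_\pm(\sigma+it)|^2dt\le C(1+T).\tag{6}$$

Let $\omega(q)=(q/(eA))^q$. If $|q|\le A$ and $\theta=\arg q\in(-\frac\pi2,\frac\pi2)$, then

$$\log|\omega(q)|\le-\Re q-|\theta||\Im q|\le-\tfrac\pi2|\Im q|,$$

because $(\frac\pi2-|\theta|)|\sin\theta|\le\cos\theta$. Hence $|\omega F|\le|F_+|+|F_-|$ there.

The function $\omega F/B$ is analytic for $\Re q>0$. Apply Cauchy's formula on $\{|q|<A,\ \Re q>\sigma\}$ and let $\sigma\to0$. On the arc, $1/B$ is bounded by (4). On the segment, $|B|\to1$ uniformly. So (6) gives $|\omega F/B|(p)\le C\sqrt{A/\Re p}$. Finally, $1/|\omega(p)|\le A^{C(1+|p|)}$. ∎

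**Lemma A.4 (Transfer).** Let $f$ be entire and $0\le\tau\le\log A$. Suppose $|f(\tau+z)|\le\epsilon(1+|z|)^{-2}e^{h(z)}$ for all $z$. Then

$$\operatorname{dist}(f,\mathcal M)\le\epsilon\exp(CA^{1/3}\log A).$$

*Proof.* The hypothesis implies $f\in\mathcal H$. The function $\phi=f(\tau+\cdot)$ has exponential type zero. Its Borel transform $\tilde\phi(p)=\int\phi(z)e^{pz}dz$, taken along any ray from $0$ on which $\Re(pz)<0$, is therefore analytic in $\mathbb C\setminus\{0\}$. Moreover,

$$\phi(z)=-\frac1{2\pi i}\oint\tilde\phi(p)e^{-pz}\,dp$$

over any circle about $0$ [14, Ch. 5].

For $\Re p<0$, the positive ray gives $|\tilde\phi(p)|\le\epsilon$. For $\Re p>0$, use the ray $z=-t^2/p^2$, $t\ge0$. On it,

$$h(z)+\Re(pz)=(2\sqrt{2A}\,t-t^2)\,\Re(1/p)\le2A\,\Re(1/p),$$

so $|\tilde\phi(p)|\le\epsilon e^{2A\Re(1/p)}$.

Take $R=A^{1/3}$. As $\tilde\phi$ is bounded in the left half-plane, we may replace the circle $|p|=R$ by $\Gamma_R$. For blind $b$ and $\sigma>0$, absolute convergence gives

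$$\sum_nb_ne^{-\sigma z_n}f(z_n)=-\frac1{2\pi i}\int_{\Gamma_R}\tilde\phi(p)e^{p\tau}F(p+\sigma)\,dp.$$

By (6), the diameter contributes at most $\epsilon e^{CR}$. On the arc, let $\sigma\to0$ by dominated convergence. There (4) and Lemma A.3 give $|\tilde\phi F|\le\epsilon A^{CR}/\sqrt{\Re p}$. Integrate and use (3). ∎

## Appendix B. The Potential and Its Discretization

### B.1 An Explicit Potential

We use a form of Helmholtz's classical channel map,

$$w(\zeta)=-\tfrac12(1+\zeta^2)-\log\zeta,\qquad\Re\zeta>0.$$

Its derivative $-(\zeta+1/\zeta)$ has negative real part. Integration along segments shows that it is injective and that no interior value equals a boundary value. Also $w\to\infty$ as $\zeta\to0$ or $\infty$, and

$$w(\mp iy)=\tfrac12(y^2-1)-\log y\pm\tfrac{i\pi}2\qquad(y>0).$$

So $w$ maps the half-plane conformally onto the complement of the slits $[0,\infty)\pm i\pi/2$. With $\zeta=\zeta(w)$, define

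$$U(w)=\kappa\,\Re(\zeta-1/\zeta)+2\pi\,\Re(e^w)\,\mathbf 1_{\{|\Im w|<\pi/2\}},$$

and set $U=0$ on the slits. For $\nu>1$, let $d_1(\nu)<d_2(\nu)$ be the two solutions of $N(d)=\nu N$. They do not depend on $A$.

**Lemma B.1.**

(a) $U$ is Lipschitz on $\mathbb C$, and $U(w)-\kappa\Re\sqrt{-2w}\to0$ as $|w|\to\infty$.

(b) $U(t\pm i\pi/2)$ is positive for $t<0$ and zero for $t\ge0$.

(c) At $t\pm i\pi/2$ with $t>0$, $U$ is smooth up to each side of the slit. Its derivative away from the slit is $e^td_1(e^t)$ on the outer side and $e^t(2\pi-d_2(e^t))$ on the inner side.

(d) There is a bounded density $\rho$ with $0<\rho(t)\le e^t$, with equality for $t\le0$ and $\rho(t)=O(t^{-1/2})$ as $t\to\infty$, such that

$$U(w)=U(0)+\sum_\pm\int\log\Big|1-\frac w{t\pm i\pi/2}\Big|\,\rho(t)\,dt.$$

*Proof.* With $\theta=\arg\zeta$ we have $|\Im w|=|\theta|+|\zeta|^2|\sin\theta|\cos\theta$. Thus points with $|\zeta|\le1$ map into the open strip $|\Im w|<\pi/2$. Since $\Re(\zeta-1/\zeta)>0$ for $|\zeta|>1$, this proves (b). The same formula shows that $|\sin\theta|\le\pi/(2|\zeta|^2)$ whenever $w$ lies in the strip.

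The function $U$ is continuous. Off the lines $\Im w=\pm\pi/2$, it is the real part of an analytic function of $w$. The derivative of that function is

$$-\kappa/\zeta\ \text{ outside the strip},\qquad-\kappa/\zeta+2\pi e^w=\kappa(e^{-\zeta^2/2}-1)/\zeta\ \text{ inside}.\tag{7}$$

Both expressions are bounded on their regions by the preceding paragraph, so $U$ is Lipschitz.

As $\zeta\to0$, both $U=\kappa\Re\big(\zeta+(e^{-\zeta^2/2}-1)/\zeta\big)$ and $\Re\sqrt{-2w}$ tend to zero. As $\zeta\to\infty$, one square root of $-2w$ is $\zeta+o(1)$, and $e^w\to0$ within the strip. This proves (a).

A slit point with $t>0$ has two parameters $y_-<1<y_+$, belonging to the inner and outer sides. The substitution $d=2\pi e^{-y^2/2}$ gives $e^t=\kappa/(yd)=N(d)/N$. Hence $\kappa/y_+=e^td_1$ and $\kappa/y_-=e^td_2$, and (7) gives (c).

It follows that $\Delta U/2\pi$ is carried by the two lines. Its density is $\rho=e^t$ for $t<0$, and for $t>0$ it is

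$$\rho=e^t\Big(1-\frac{d_2-d_1}{2\pi}\Big)=\frac\kappa{2\pi}\Big(\frac1{y_+}+\frac{e^{y_-^2/2}-1}{y_-}\Big).$$

There are no atoms at the tips, because $U$ is Lipschitz. The bounds on $\rho$ follow from these formulas, since $y_+\ge\sqrt{2t}$ and $y_-\le e^{-t}$. The right side in (d), minus $U$, is harmonic on $\mathbb C$ and bounded above by $C(1+|w|^{1/2})$. It is therefore constant, and it vanishes at $0$. ∎

Set $L=\log N$ and $W(z)=NU(z-L)$. Then $W$ is $CN$-Lipschitz. Since $N\kappa=2\sqrt A$, part (a) gives

$$\sup_{|z-L|\ge K}N^{-1}|W(z)-h(z-L)|\to0\quad\text{as }K\to\infty,\tag{8}$$

and the left side is independent of $A$. This matching of growth rates fixes the constant in (1).

### B.2 An Entire Function Vanishing at Nodes

**Lemma B.2.** There is an entire function $E$ whose zeros are simple and form a set $Z\subset\{z_n\}$. The set $Z$ contains all $z_n$ with $|n|\le N$ and has $O(N\sqrt R)$ points in $|z|\le R$ for $R\ge1$. With $\delta(z)=\min(1,\operatorname{dist}(z,Z))$,

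$$|E(z)|\le N^C\delta(z)(1+|z|)^{-2}e^{W(z)}\qquad(z\in\mathbb C),\tag{9}$$

$$|E(z)|\ge N^{-C}\delta(z)e^{W(z)}\qquad(|z|\le N).\tag{10}$$

In particular, $|E'(z_n)|\ge N^{-C}e^{W(z_n)}$ for $z_n\in Z$ with $|z_n|<N$.

*Proof.* **Choice of zeros.** Let $M(t)=N\int_{-\infty}^{t-L}\rho$. Then $M'(t)\le e^t$, with equality for $t\le L$. With the convention $M(\log 0)=0$, put

$$\Lambda=\{n\ge1:\lfloor M(\log n)\rfloor>\lfloor M(\log(n-1))\rfloor\}.$$

This set contains every $n\le N$. The counting function of $\log\Lambda$ differs from $M$ by at most $2$.

If $2\le n<n'$ lie in $\Lambda$, then $M(\log n')-M(\log(n-1))>1$. Also $M'\le CN$ and $\log\frac{n'}{n-1}\le3\log\frac{n'}n$. So the points of $\log\Lambda$ are $c/N$-separated. Define

$$E_0(z)=e^{W(L)}\prod_{|n|\in\Lambda}\frac{z_n-z}{z_n-L}.$$

**Away from the lines.** Suppose $z$ has distance at least $\ell\in(0,1]$ from both lines $\Im z=\pm\pi/2$. Consider

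$$\varphi_\pm(t)=\log\left|\frac{t\pm i\pi/2-z}{t\pm i\pi/2-L}\right|.$$

These functions vanish at $\pm\infty$, have at most three intervals of monotonicity, and satisfy $|\varphi_\pm|\le\log(1+|z-L|/\ell)$. By Lemma B.1(d), $\log|E_0|-W$ is the sum of their integrals against the counting measure minus $dM$. Integration by parts gives

$$\big|\log|E_0(z)|-W(z)\big|\le16\log(1+|z-L|/\ell).\tag{11}$$

**Upper bound.** Average (11) over a circle of radius $1/N$. The logarithmic singularities at the lines are integrable. By subharmonicity, $|E_0(z)|\le(N+|z|)^{C_0}e^{W(z)}$ everywhere, with $C_0$ absolute.

**Lower bound.** Let $|z|\le N$. Choose $z'$ within $N^{-3}$ of $z$ and at distance at least $N^{-3}$ from the lines. In the product $|E_0(z')/E_0(z)|$, the zero nearest to $z$ contributes at most $2/\delta(z)$, where for now $\delta$ refers to the zeros of $E_0$. By separation and the counting bound, the other zeros satisfy $\sum1/|z_n-z|=O(N^{5/2})$. They therefore contribute $O(1)$. Applying (11) at $z'$ gives (10) for $E_0$.

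**Decay.** Obtain $E$ by dividing $E_0$ by $\lceil C_0\rceil+2$ factors $z-z_n$, using zeros with $|n|>N$ and $|z_n|\le N/2$. The lower bound persists with a larger $C$. The circle average of $\log|z-z_n|$ is $\log\max(|z-z_n|,1/N)$, so the averaging argument gives (9) without the factor $\delta$. Schwarz's lemma on discs of radius $1/N$ supplies that factor. ∎

## Appendix C. Proof of the Resolution Law

### C.1 Two Comparison Principles

**Lemma C.1 (Approximation).** Fix $c_0,K>0$. If $f$ is entire and

$$|f(z)|\le e^{-c_0N}(1+|z|)^{-2}e^{W(z)}\qquad\text{for }|z-L|\ge K,$$

then $\operatorname{dist}(f,\mathcal M)\le e^{-c_0N/2}$ for large $A$.

*Proof.* By (8), we may enlarge $K$ so that $W(z)\le h(z-L)+c_0N/4$ for $|z-L|\ge K$. The maximum principle gives $|f|\le e^{C_1N}$ for $|z-L|\le K$.

Choose a fixed $T$ such that $h(z-L-T)\ge(C_1+c_0)N$ on this disc. Everywhere, $h(z-L-T)\ge h(z-L)$. So Lemma A.4 applies with $\tau=L+T$ and $\epsilon=C(1+\tau)^2e^{-3c_0N/4}$. Finally, $A^{1/3}\log A=o(N)$. ∎

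**Lemma C.2 (Majorization).** Fix $K$. Uniformly for $P\in\mathcal M$ with $\|P\|\le1$ and for $|z-L|\le K$, we have $|P(z)|\le e^{W(z)+o(N)}$.

*Proof.* The set $Z$ has $O(N^{5/4})$ points of modulus at most $A^{1/4}+2$. We can therefore choose $R\in[A^{1/4},A^{1/4}+1]$ so that the circle $|q|=R$ has distance at least $N^{-2}$ from $Z$.

Since $|\nabla h(q)|\le CN|q|^{-1/2}$, on this circle $h(q-z_*)=h(q-L)+o(N)$. Lemma A.2, (8) and (10) then give $|P/E|\le e^{o(N)}$ on the circle.

At a zero $z_n$ inside the circle, $|P(z_n)|\le\sqrt{|n|}\le e^{R/2}=e^{o(N)}$. Also $|E'(z_n)|\ge N^{-C}$, because $W(z_n)\ge0$. Insert these bounds and (9) into the residue identity

$$P(z)=\sum_{z_n\in Z,\ |z_n|<R}\frac{P(z_n)E(z)}{E'(z_n)(z-z_n)}+\frac{E(z)}{2\pi i}\oint_{|q|=R}\frac{P(q)\,dq}{E(q)(q-z)}.\qquad∎$$

### C.2 Proof of Theorem 3.1(i)

Let $0<|l|\le(1-\varepsilon)N$. By Lemma B.1(a,b), $W(z_l)\ge cN$. Hence

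$$f(z)=\frac{E(z)}{E'(z_l)(z-z_l)}$$

satisfies $|f|\le e^{-cN}(1+|z|)^{-2}e^{W}$ everywhere, with a smaller $c$.

For $|n|\le N$, the value $f(z_n)$ is $1$ if $n=l$ and $0$ otherwise. For $|n|>N$ we have $W(z_n)=0$, so $|f(z_n)|\le e^{-cN}(1+\log|n|)^{-2}$. Thus $f$ is exponentially close in $\mathcal H$ to the coordinate sequence $\mathbf e_l$. Lemma C.1 gives

$$\operatorname{dist}(\mathbf e_l,\mathcal M)\le e^{-cN}.\tag{12}$$

Now use (3) and $|\hat u(l)|\le|b_l|$. ∎

### C.3 Proof of Theorem 3.1(ii)

**Step 1: Reduction.** The map $v\mapsto\big((in)^{1/2-s}|n|^{2s}\overline{\hat v(n)}\big)_n$ is an antilinear isometry from $H^s$ onto $\mathcal H$. It takes $\mathcal Z^\perp$ onto $\mathcal M$. The symmetry $g_n\mapsto\overline{g_{-n}}$ preserves $\mathcal M$, so it suffices to treat positive frequencies.

Put $\nu_d=N(d)/N$ and $G_n=\chi(n/N)e^{-ind}\mathbf 1_{n>0}$. We must show that the projection of $G$ onto $\mathcal M^\perp$ is $G\mathbf 1_{n>N(d)}+o(1)$.

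We first treat Gaussian packets. For $\nu>1$, let

$$g_\nu(\xi)=\exp\big(-(\xi-\nu N)^2/N-id\xi\big).$$

We regard $g_\nu$ as a sequence supported on $n>0$. Near the upper line we also regard it as a function of $z$, through $\xi=-ie^z$.

Write $\xi=N(\nu+X+iY)$. Then $N^{-1}\log|g_\nu|=-X^2+Y^2+d\cdot Y$. By Lemma B.1(c),

$$\frac WN=\begin{cases}d_1(\nu)\,Y,&Y\ge0\\(2\pi-d_2(\nu))\,|Y|,&Y\le0\end{cases}\quad+\ O\big(|Y|(|X|+|Y|)\big).\tag{13}$$

Let $\Omega$ be a small fixed square centered at $X=Y=0$. Move its vertical sides by $O(1/N)$ so that $\Re\xi$ is a half-integer on them. In the $z$-plane, all nodes are then at distance at least $c/N$ from $\partial\Omega$. The part of the sequence $g_\nu$ outside $\Omega$ has norm at most $e^{-cN}$. The estimates in the next two steps are uniform for $\nu$ in compact subsets of the stated intervals.

**Step 2: Packets with $1<\nu<\nu_d$ are visible.** Here $d\notin[d_1,d_2]$. Replacing $d$ by $d-2\pi$ does not change the sequence, so we may assume $d_2-2\pi<d<d_1$. If $\Omega$ is small enough, (13) gives

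$$|g_\nu|e^{-W}\le e^{-N(X^2+c|Y|)}\le e^{-c'N}\quad\text{on }\partial\Omega.$$

Define the entire function

$$f(z)=\sum_{z_l\in Z\cap\Omega}\frac{g_\nu(l)E(z)}{E'(z_l)(z-z_l)}.$$

With $g_\nu$ read in the $z$-coordinate, the residue theorem gives

$$\mathbf 1_\Omega\,g_\nu-f=\frac{E(z)}{2\pi i}\oint_{\partial\Omega}\frac{g_\nu}{E}(q)\,\frac{dq}{q-z}.$$

By (9) and (10), the right side has modulus at most $e^{-cN}(1+|z|)^{-2}e^{W(z)}$ at all nodes, and also for $|z-L|\ge K$ with $K$ large and fixed. It vanishes at the nodes with $|n|\le N$, and $W=0$ at the other nodes. So $\|g_\nu-f\|\le e^{-cN}$. Lemma C.1 applies to $f$, and therefore

$$\operatorname{dist}(g_\nu,\mathcal M)\le e^{-cN}.$$

**Step 3: Packets with $\nu>\nu_d$ are invisible.** Here $d_1<d<d_2$. For $P\in\mathcal M$ with $\|P\|\le1$, summation by residues in the $\xi$-plane gives

$$\langle P,g_\nu\rangle=\oint_{\partial\Omega}\frac{P(\log(i\xi))\,e^{-(\xi-\nu N)^2/N+id\xi}}{\xi\,(e^{2\pi i\xi}-1)}\,d\xi+O(e^{-cN}).$$

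On the contour, $|e^{2\pi i\xi}-1|\ge c\max(1,e^{-2\pi NY})$. By Lemma C.2 and (13), $N^{-1}$ times the logarithm of the integrand's modulus is at most

$$-X^2-\min(d-d_1,\ d_2-d)\,|Y|+O\big(|Y|(|X|+|Y|)\big)+o(1).$$

For small $\Omega$ this is at most $-c$ on $\partial\Omega$. So the projection of $g_\nu$ onto $\mathcal M$ has norm at most $e^{-cN}$.

**Step 4: Superposition.** Split $\chi$ into continuous pieces compactly supported in $(0,1)$, $(1,\nu_d)$ and $(\nu_d,\infty)$, plus a remainder. We can take the remainder bounded by $\sup|\chi|$ and supported in intervals of total length $\varepsilon$ around $1$ and $\nu_d$. Its sequence has norm $O(\sqrt\varepsilon)+o(1)$.

The sequence of the first piece is within $o(1)$ of $\mathcal M$ by (12). For either of the other pieces $\chi_0$,

$$\sqrt{N/\pi}\int\chi_0(\nu)\,g_\nu\,d\nu=\big(\chi_0(n/N)e^{-ind}\big)_{n>0}+o(1)\quad\text{in }\mathcal H.$$

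Indeed, Gaussian smoothing converges uniformly to $\chi_0$ and has Gaussian tails away from its support. The exponential bounds of Steps 2 and 3 absorb the factor $\sqrt N$. So the second piece is within $o(1)$ of $\mathcal M$, and the third is within $o(1)$ of $\mathcal M^\perp$. Let $\varepsilon\to0$. ∎

## Appendix D. Proof of the Precision Ceiling

**Step 1: The measure.** Put $a_-=s-\frac12-m$ and $a_+=s-\frac12$. We use the classical equilibrium measure of Zolotarev's problem for two symmetric intervals (see [15]). It is the probability measure

$$d\mu(q)=\frac{c_\mu\,dq}{\sqrt{(a_+^2-q^2)(q^2-a_-^2)}},\qquad a_-<q<a_+.$$

The substitution $q^2=t$ gives $\int q\,d\mu=\pi c_\mu/2$, and

$$\frac d{dp}\int\log\frac{p+q}{p-q}\,d\mu(q)=-\frac{\pi c_\mu}{\sqrt{(p^2-a_-^2)(p^2-a_+^2)}}.$$

The boundary values of this derivative on $(a_-,a_+)$ are imaginary. So the kernel $g(p,q)=\log\frac{p+q}{|p-q|}$ has a constant integral $\lambda=\int g(p,q)\,d\mu(q)$ for $p\in[a_-,a_+]$.

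To find $\lambda$, integrate the derivative from $a_+$ to $\infty$ and substitute $p=a_+/\sin\theta$. Gauss's formula for the complete elliptic integral gives

$$\lambda=\pi c_\mu\int_0^{\pi/2}\frac{d\theta}{\sqrt{a_+^2-a_-^2\sin^2\theta}}=\frac{\pi^2c_\mu}{2\operatorname{AGM}(a_+-a_-,\ a_++a_-)}.$$

Therefore

$$\gamma:=\frac1\lambda\int q\,d\mu=\frac1\pi\operatorname{AGM}(m,\,2s-1-m).$$

**Step 2: The orders.** Choose $a_j$ with $\mu([a_-,a_j])=j/k$ for $1\le j\le k$. Then $A=\gamma\lambda k+O(1)$. Every interval $I$ has $\mu(I)\le C|I|^{1/2}$, so the $a_j$ are $c/k^2$-separated.

For $p\in[a_-,a_+]$, the truncated kernel $g_k=\min(g,3\log k)$ has variation $O(\log k)$ in $q$. Also $\int(g-g_k)\,d\mu=O(k^{-3/2})$. Hence $\sum_jg_k(p,a_j)=\lambda k+O(\log k)$.

When $p=a_i$ and $k$ is large, only the term $j=i$ is truncated. It follows that

$$\max_{[a_-,a_+]}|B|\le k^Ce^{-\lambda k},\qquad\min_j|B'(a_j)|\ge k^{-C}e^{-\lambda k}.\tag{14}$$

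**Step 3: Upper bound.** Evaluating (5) at $p=a_j$ gives $|\alpha_j|\le k^C\|P\|/|B'(a_j)|$. Since $\|P\|$ is the norm of the functional $\sum_j\alpha_jD^{\beta_j}u(0)$, duality and (14) give

$$\|S\|_{\ell^\infty\to H^s}\le\sup_{\|P\|\le1}\sum_j|\alpha_j|\le k^Ce^{\lambda k}.$$

Fix $\varepsilon\in(0,1)$ and take $k=\lfloor(1-\varepsilon)\lambda^{-1}\log(1/\eta)\rfloor$. Then $\eta\|S\|\le\eta^{\varepsilon/2}$ for small $\eta$. By Proposition 4.1 and Theorem 4.2,

$$\mathcal E_r(\boldsymbol\beta,\eta)\le(1+o(1))\left(\frac{\pi^2}{e(1-\varepsilon)\gamma\log(1/\eta)}\right)^{(s-r)/2}.$$

**Step 4: Lower bound.** Now take $k=\lceil(1+\varepsilon)\lambda^{-1}\log(1/\eta)\rceil$. For these orders, Theorem 4.2 provides $u_0\in\mathcal Z\cap\mathcal K$ with

$$\|u_0\|_r\ge(1-o(1))\left(\frac{\pi^2}{e(1+\varepsilon)\gamma\log(1/\eta)}\right)^{(s-r)/2}.$$

For small $\eta$, Lemma A.3 and (14) give $|D^\beta u_0(0)|\le k^Ce^{-\lambda k}\le\eta$ for *every* $\beta\in[0,m]$. By Proposition 4.1, any finite set of orders in $[0,m]$ therefore has error at least $\|u_0\|_r$.

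Letting $\varepsilon\to0$ in Steps 3 and 4 proves Theorem 5.1, with $N_\eta^2=e\gamma\log(1/\eta)/\pi^2$. ∎
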